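# Personalized Prediction From Fewer Examples Than Attributes: Sharp Thresholds For Predicting And For Certifying

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized prediction is made by a sparse linear classifier that is accurate on some halfspace containing the query. Finding this reference class in $\mathbb R^d$ takes $\Omega(d)$ examples, but the user only receives the prediction and its sparse explanation. We ask how good these can be with $o(d)$ examples, and determine the answer up to constant factors.

Suppose the best classifier–halfspace pair has conditional error at most $\eta$. Under Gaussian attributes, the best error attainable with sublinearly many examples is $\Theta(\eta^{2/3}\log^{1/2}(1/\eta))$. The best error that can be *certified* is $\Theta(\eta^{1/2}\log^{1/4}(1/\eta))$. Thus, a learner can choose an explanation that is polynomially better than it can verify. Under general well-behaved distributions, both thresholds are $\Theta(\eta^{1/2}\log^{1/2}(1/\eta))$. For fixed $\eta$, our algorithms run in polynomial time and use $d^{1-\Omega_\eta(1)}$ examples. The lower bounds are information-theoretic, and those for prediction apply even when the output is a single bit.

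## 1 Introduction

Medical studies often record more attributes than they have patients. This is one reason to prefer sparse classifiers, which can be fitted from $O(\log d)$ examples. A sparse rule, however, may be accurate on only part of the population. Personalized prediction (Huang and Juba, 2025b) therefore pairs the rule with a *reference class*: a homogeneous halfspace that contains the query, and on which the error of the rule is measured.

The reference class has $d$ parameters, so it appears to cancel the statistical advantage of sparsity. On the other hand, it is only an intermediate object. The algorithm of Huang and Juba ends by returning the label that its classifier assigns to the query. This suggests our question:

*How well can we make a personalized prediction when there are too few examples to learn any reference class?*

### 1.1 Background

Let $\mathrm{opt}$ be the least conditional error of a classifier–halfspace pair. Huang and Juba (2025a) obtained error $\tilde O(\sqrt{\mathrm{opt}})$ under Gaussian attributes, without a query. Huang and Juba (2025b) introduced the query and obtained $O(\mathrm{opt}^{1/4})$ under well-behaved attributes. Both algorithms learn a halfspace for each candidate classifier, and then validate the pair. With $o(d)$ examples, no algorithm can guarantee a pair of error below $0.4$, even if $\mathrm{opt}=0$ (Claim 2.2).

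We keep the criterion of these works: a classifier is good if it has small error on some reference class of the query. We drop the requirement to produce that class. The learner may be asked for the label that a good classifier gives the query (*prediction*), for a good classifier (*selection*), or for a classifier whose quality has been verified (*certification*). Definition 2.1 makes this precise.

### 1.2 Our Results

**Sharp thresholds:** The learner is given a bound $\eta$ on the optimal error. Write $\ell=\ln(1/\eta)$.

| Attribute distribution | Prediction and selection | Certification |
|---|---|---|
| Standard Gaussian | $\eta^{2/3}\ell^{1/2}$ | $\eta^{1/2}\ell^{1/4}$ |
| Unknown, centered, well-behaved | $\eta^{1/2}\ell^{1/2}$ | $\eta^{1/2}\ell^{1/2}$ |

*Table 1: the threshold $r^*(\eta)$ for each task.*

**Theorem 1.1.** Fix a sparsity $s\ge2$. For each entry $r^*$ of Table 1, there are constants $C_0,c_0>0$ such that the following hold for every sufficiently small $\eta>0$.

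1. Error $C_0r^*(\eta)$ is achievable with probability $1-\delta$ from $O_{\eta,s}(d^{1-1/t}\log(d/\delta))$ examples, in time $O_{\eta,s}\big((d\log(2/\delta))^{O(s)}\big)$. Here $t$ does not depend on $d$. Under Gaussian attributes, $t\le\exp(O(\ell^7))$.
2. For all large $d$, achieving error $c_0r^*(\eta)$ with probability $2/3$ requires more than $d/50$ examples in the Gaussian case, and $\Omega_\eta(d)$ examples in the well-behaved case.

Part 1 holds for any fixed parameters of the well-behaved family. Part 2 holds for certain absolute parameters. If time is ignored, $O(d/\eta^2)$ examples give error $2\eta$ by uniform convergence. Hence, the sample complexity is $\Theta_\eta(d)$ for every target error between $2\eta$ and $c_0r^*(\eta)$.

**The exponent of $d$:** No fixed exponent below $1$ suffices for selection or certification, even with Gaussian attributes and $\mathrm{opt}=0$ (Theorem 4.4). For Gaussian certification, $t\ge\tilde\Omega(\eta^{-1/4})$ is necessary. The best $t$ therefore lies between a polynomial and a quasi-polynomial in $1/\eta$.

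**Organization:** Section 2 defines the tasks. Section 3 gives a test for the existence of a reference class. Section 4 applies it to personalized prediction and states the lower bounds. Full proofs are in the appendices.

### 1.3 Technical Overview

We cannot estimate the iterates of population gradient descent from $o(d)$ examples. Once the step function is replaced by a polynomial, however, the *loss* of an iterate is a combination of scalar statistics indexed by trees. These can be estimated, so we can certify whatever error the descent would reach.

The descent progresses unless the current mistakes crowd against a hyperplane. A one-dimensional density bound limits this crowding and gives the exponent $1/2$. If the descent starts from a direction correlated with the optimal halfspace, the mistakes must crowd against two hyperplanes at once. This gives the exponent $2/3$.

Such a warm start need not be available. Our main observation is that, under Gaussian attributes, *the learner has one whenever it needs one*. Compare the optimal personalized classifier with the best sparse classifier for the whole population. If they nearly agree, the latter is a good answer, although we may be unable to verify this. If they disagree, then the disagreement supplies a warm start with correlation $\Omega(\ell^{-1/2})$.

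The lower bounds make each of these steps tight. We put the mistakes in a thin slab or a small rectangle along a hidden direction, and cancel their mean by a few distant mistakes.

### 1.4 Related Works

The closest work in spirit is that of Kong and Valiant (2018), following Dicker (2014). They estimate the error of the best linear predictor from $o(d)$ examples, for squared loss and for a Gaussian logistic model. Their statistics are indexed by paths. Our estimator extends theirs to trees, a familiar way to expand iterative algorithms (Bayati et al., 2015). It serves here as a tool; our contribution is the thresholds.

Whether Gaussian labels are *given by* a halfspace can be tested with $\tilde O(\sqrt d)$ examples (Balcan et al., 2012); see Chen et al. (2026) for relative-error testing. A reference class constrains the labels on only one side, and Theorem 4.4 shows that this changes the exponent.

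Diakonikolas et al. (2024) study reliable learning, which is also one-sided. Diakonikolas et al. (2026) extend it, and obtain error $(1+c)\mathrm{opt}+\epsilon$ for ordinary classification under marginals that are smooth with respect to a Gaussian. These algorithms learn a hypothesis and use at least linearly many examples. The lower bounds of Huang and Juba (2025a, 2026) concern running time. We know of no earlier characterization of the error attainable in conditional or personalized classification with $o(d)$ examples.

Several proof ideas are borrowed. Lemma 3.3 refines the gradient correlation argument of Huang and Juba (2025a,b), using planar density bounds as in Diakonikolas et al. (2020). Our descent is a relaxation method in the style of Agmon (1954). The volume argument in Appendix B resembles the analysis of the second-order perceptron (Cesa-Bianchi et al., 2005). Hiding a moment-matched distribution along a random direction follows Diakonikolas et al. (2017).

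## 2 Preliminaries

### 2.1 Mathematical Notations

Norms are Euclidean or operator norms. We write $\bar u=u/\|u\|$, and $u_V$ for the projection of $u$ onto a subspace $V$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. For $w\neq0$, let $h(w)=\{x:\langle w,x\rangle\ge0\}$. Running times count arithmetic operations.

Examples $(x,y)\in\mathbb R^d\times\{0,1\}$ are drawn independently from $\mathcal D$, with arbitrary labels. The class $\mathcal C$ consists of the classifiers $\mathbb 1\{\langle\theta,x\rangle\ge\theta_0\}$ in which $\theta$ has at most $s$ nonzero entries. For a query $q\neq0$, define
$$F(c,w)=\Pr[c(x)\ne y,\ x\in h(w)],\qquad \mathrm{err}(c,w)=\frac{F(c,w)}{\Pr[x\in h(w)]},\qquad \mathrm{val}(c)=\inf_{w:\,q\in h(w)}\mathrm{err}(c,w).$$

Following Huang and Juba (2025b), a centered marginal is *$(K,U,L,R)$-well-behaved* if it has four properties.

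1. $(\mathbb E|\langle u,x\rangle|^k)^{1/k}\le Kk$ for all unit $u$ and $k\ge1$.
2. Each projection onto a subspace of dimension at most two has density at most $\psi(\|x\|)\le U$, for some $\psi$ with $\int\|x\|\psi(\|x\|)\,dx\le U$.
3. Each one-dimensional projection has density at least $L$ on $[-1,1]$.
4. Each halfspace containing the origin has mass at least $R$.

We take $K,U\ge1$. Our upper bounds use only property 1, the density bound $U$, and property 4. For the Gaussian, these hold with $K=U=1$ and $R=1/2$.

Throughout, $\eta$ is sufficiently small in terms of these parameters. A quantity is *bounded* if it is at most a function of $\eta,s,K,U,R$. Set
$$\tau=9K\eta\ell\ \text{ in the well-behaved case},\qquad \tau=9\eta\sqrt\ell\ \text{ in the Gaussian case}.$$
A standard normal has $\ell$th-moment norm at most $\sqrt\ell$. In both cases, Hölder's inequality with exponent $\ell$ therefore gives
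$$\mathbb E\big[\mathbb 1_A|\langle u,x\rangle|\big]\le\tau\quad\text{whenever }\|u\|=1\text{ and }\Pr[A]\le3\eta.\tag{1}$$
Also, if $\|v\|=1$ and $\|\Delta\|\le\eta^3$, then
$$\Pr[h(v-\Delta)\setminus h(v)]\le\Pr[-\eta^{3/2}\le\langle v,x\rangle<0]+\Pr[|\langle\Delta,x\rangle|>\eta^{3/2}]\le(U+K)\eta^{3/2}\le\eta.\tag{2}$$

### 2.2 Personalized Prediction And Statistical Challenges

**Definition 2.1.** The learner receives $q$, $\eta$, and examples. The *promise* is that some $c\in\mathcal C$ and some $v$ satisfy $q\in h(v)$ and $\mathrm{err}(c,v)\le\eta$. To achieve error $r$, the learner must do the following with the required probability.

- **Prediction:** under the promise, output a bit that equals $c(q)$ for some $c\in\mathcal C$ with $\mathrm{val}(c)\le r$.
- **Selection:** under the promise, output some $c\in\mathcal C$ with $\mathrm{val}(c)\le r$.
- **Certification:** whether or not the promise holds, output either $\bot$ or some $c\in\mathcal C$ with $\mathrm{val}(c)\le r$. Under the promise, $\bot$ is not allowed.

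Each task is at least as hard as the one before. Producing the reference class is out of reach, by a standard kind of argument (cf. Long, 1995) that we give in Appendix D.

**Claim 2.2.** Let the attributes be Gaussian and let $d$ be large. Even if the promise holds with $\eta=0$, no algorithm using $d/1000$ examples can output a pair with $\mathrm{err}(c,w)\le0.4$ with probability $2/3$.

In particular, the sample bound $\tilde O(1/\epsilon)$ in Theorem 3.1 of Huang and Juba (2025b) needs a factor at least linear in $d$. We do not use that theorem.

## 3 Certifying A Reference Class Without Learning It

### 3.1 Algorithm Overview

A *palette* is a list of at most $2s+3$ *types*. A type is either a known unit vector or a known function $f(x,y)\in\{0,1\}$. A *tree* $\mathsf T$ is a finite tree whose vertices carry types.

A vertex $i$ of function type $f$ receives its own independent example $(x_i,y_i)$ and the weight $f_i=f(x_i,y_i)$. A vertex of vector type has $x_i$ equal to that vector and $f_i=1$. Define
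$$\mathrm{stat}(\mathsf T)=\mathbb E\Big[\prod_if_i\prod_{ij\text{ an edge}}\langle x_i,x_j\rangle\Big].$$
For a rooted tree, $\mathrm{vec}(\mathsf T)$ is the same expectation with the extra factor $x_{\rm root}$. Independence gives two rules.

- $\langle\mathrm{vec}(\mathsf T),\mathrm{vec}(\mathsf T')\rangle$ is the statistic of the tree obtained by joining the two roots.
- $\mathbb E[f\prod_j\langle\mathrm{vec}(\mathsf T_j),x\rangle]$ is the statistic of the tree with a new root of type $f$ above the $\mathsf T_j$. Inserting a factor $x$ gives the vector of that tree.

A vector is *represented at size $t_0$* if it is a linear combination, with bounded coefficients, of vectors of trees with at most $t_0$ vertices.

Let $\xi=\eta^{10}$. Lemma A.1 supplies a fixed polynomial $p$ such that
$$\mathbb E\big(p(\langle w,x\rangle)-\mathbb 1_{h(w)}(x)\big)^2\le\xi^2\quad\text{whenever }\tfrac12\le\|w\|\le2.\tag{3}$$
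Write $f_c=\mathbb 1\{c(x)\neq y\}$. The following algorithm searches over coefficients and never computes the vectors they describe. Its bounded parameters $t_0$ and $A$ are the size and coefficient bounds from Proposition 3.4.

> **Algorithm 1: Certify$(c,\mathcal P,\rho,\delta)$**, for a palette $\mathcal P$ containing $f_c$ and $\bar q$
>
> 1. Estimate $\mathrm{stat}(\mathsf T)$ for all trees with at most $t=1+t_0\max(2,\deg p)$ vertices.
> 2. For each $\alpha$ in a fine grid with entries in $[-A,A]$, let $w_\alpha=\sum_{|\mathsf T|\le t_0}\alpha_{\mathsf T}\mathrm{vec}(\mathsf T)$. Use the two rules to form estimates $\hat N,\hat Q,\hat F$ of $\|w_\alpha\|^2$, $\langle w_\alpha,\bar q\rangle$, and $\mathbb E[f_c\,p(\langle w_\alpha,x\rangle)]$.
> 3. Accept if some $\alpha$ has $\frac12\le\hat N\le2$, $\hat Q\ge\xi$, and $\hat F\le\rho+3\xi$.

### 3.2 Performance Analysis

Call a unit vector $v$ a *witness* for $c$ if $F(c,v)\le3\eta$ and $\langle v,\bar q\rangle\ge\eta^3/2$. For $\kappa\ge\eta$, a *$\kappa$-warm start* for $v$ is a unit vector $a$ with $\langle a,v\rangle\ge2\kappa$ that is a combination of one-vertex tree vectors, with coefficients of magnitude at most $1/\eta$.

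**Theorem 3.1.** Let $\rho\ge12\eta$. Algorithm 1 uses $n=O_{\eta,s}(d^{1-1/t}\log(2/\delta))$ examples and $O_{\eta,s}(nd)$ time. With probability $1-\delta$, both of the following hold.

1. If it accepts, then $\mathrm{val}(c)\le2\rho/R$.
2. It accepts if $c$ has a witness $v$ and either (i) $\rho^2\ge24U\tau$, or (ii) $v$ has a $\kappa$-warm start and $\rho^3\ge288U\tau^2/\kappa$.

We state the three ingredients here and prove them in Appendices A and B. The first is that trees are cheap to estimate, because they have fewer edges than vertices.

**Lemma 3.2 (Estimation).** If $\mathsf T$ has at most $t$ vertices, then $\mathrm{stat}(\mathsf T)$ has an unbiased estimator that uses $tn$ examples and $O(tnd)$ time, with variance at most $t(2Kt)^{4t}(1+d/n)^{t-1}/n$.

The second says that the mistakes on a bad halfspace point away from the witness. Both error exponents come from this lemma.

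**Lemma 3.3 (Gradient Correlation).** Let $v$ be a witness for $c$, and let $V$ be a subspace with $\|v_V\|\ge\kappa>0$. Suppose that $\rho\ge12\eta$, and that $\rho^2\ge24U\tau$ or $\rho^3\ge288U\tau^2/\kappa$. Let $\Delta\perp V$ satisfy $\|\Delta\|\le2$, and let $E=\{c(x)\ne y,\ x\in h(v-\Delta)\}$. If $\Pr[E]>\rho$, then $\|\Delta\|>\eta^3$ and
$$-\mathbb E[\mathbb 1_E\langle\Delta,x\rangle]\ \ge\ \tfrac13\,\mathbb E[\mathbb 1_E|\langle\Delta,x\rangle|]\ \ge\ \tau\|\Delta\|.$$

Finally, the descent stays among represented vectors. It appears only in the analysis, so its step sizes may depend on $v$.

**Proposition 3.4.** Under either hypothesis in part 2 of Theorem 3.1, there is a unit vector $w$, represented at a bounded size $t_0$, with $F(c,w)\le\rho$ and $\langle w,\bar q\rangle\ge\eta^3/6$. Under Gaussian attributes, $t_0\le\exp(O(\ell^7))$.

## 4 Application: Personalized Prediction

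### 4.1 Algorithm And Performance Analysis

Like Huang and Juba (2025a,b), we first reduce $\mathcal C$ to a finite list. The best classifier for the whole population then plays two roles. It generates warm starts, and it is the default answer.

> **Algorithm 2: Choose$(q,\eta,\rho,\delta)$**
>
> 1. Draw $O((s\ell\log d+\log(1/\delta))/\eta)$ examples. Let $\mathcal L$ contain one classifier for each labeling that $\mathcal C$ induces on them.
> 2. Let $\hat c\in\mathcal L$ minimize the unconditional error on $O(\log(|\mathcal L|/\delta)/\eta^2)$ fresh examples.
> 3. For $c\in\mathcal L$, let $\mathcal P_c$ consist of $f_c$, the function $\mathbb 1\{c(x)\ne y=\hat c(x)\}$, the vector $\bar q$, and the coordinate vectors used by $c$ or $\hat c$.
> 4. Run Certify$(c,\mathcal P_c,\rho,\delta/(3|\mathcal L|))$ for all $c\in\mathcal L$, on one shared fresh sample. If some $c$ is accepted, return it.
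> 5. Otherwise, return $\bot$ in *certification mode*, and $\hat c$ in *selection mode*.

**Theorem 4.1.** Algorithm 2 meets the resource bounds of Theorem 1.1, and has the following guarantees with probability $1-\delta$.

1. In certification mode with $\rho=\sqrt{24U\tau}$, it solves certification with error $O(\sqrt\tau)$.
2. Under Gaussian attributes, in selection mode with $\kappa=1/(120\sqrt\ell)$ and $\rho=(288\tau^2/\kappa)^{1/3}$, it solves selection with error $O(\eta^{2/3}\sqrt\ell)$.

This gives all the upper bounds in Table 1. Part 2 rests on the next lemma. Both are proved in Appendix C.

**Lemma 4.2 (Agreement Or Warm Start).** Let the attributes be Gaussian. Suppose that $c\in\mathcal C$ has a witness $v$, and that $\hat c\in\mathcal C$ satisfies $\Pr[\hat c(x)\ne y]\le\Pr[c(x)\ne y]+\eta$. Then either $\Pr[c(x)\ne\hat c(x)]\le\eta^{2/3}$, or $v$ has a $1/(120\sqrt\ell)$-warm start over $\mathcal P_c$.

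The reason is that $c$ is wrong on at least about half of the disagreement region, and these mistakes must lie outside $h(v)$. The region depends on at most $2s$ coordinates. Either $v$ has substantial weight on those coordinates, or most of the region is far from the boundary of $h(v)$. In the second case, the mean of the mistakes correlates with $-v$.

### 4.2 Matching Lower Bounds

**Theorem 4.3.** There is an absolute $c_0>0$ such that the following hold for $s\ge2$, small $\eta$, all large $d$, and success probability $2/3$.

1. Gaussian certification with error $c_0\eta^{1/2}\ell^{1/4}$ needs more than $d/50$ examples.
2. Gaussian prediction with error $c_0\eta^{2/3}\ell^{1/2}$ needs more than $d/50$ examples.
3. For some absolute $(K,U,L,R)$, well-behaved prediction with error $c_0\eta^{1/2}\ell^{1/2}$ needs $\Omega_\eta(d)$ examples.

Theorems 4.1 and 4.3 together prove Theorem 1.1. The last result shows that the exponent of $d$ must approach $1$.

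**Theorem 4.4.** Let the attributes be Gaussian, let the promise be $\eta=0$, and let $k\ge1$ be an integer. Certification with error $c_0/k^2$, for an absolute $c_0>0$, needs $\Omega_k(d^{1-4/(k+5)})$ examples. The same bound holds for selection with some error $r_k>0$.

Both theorems are proved in Appendix D.

## 5 Limitations And Future Directions

Our results are asymptotic in $d$. The constants that depend on $\eta$ are large, and we do not propose Algorithm 1 for practical use. Theorem 4.4 shows that part of this cost is unavoidable. It remains open whether $t=\mathrm{poly}(1/\eta)$ suffices under Gaussian attributes.

Like the algorithm of Huang and Juba (2025b), ours receives a bound on the optimal error. Certification can try a geometric sequence of bounds. Selection at the $2/3$ threshold cannot check its answer, so adapting to an unknown bound needs a different argument.

Finally, Lemma 4.2 uses anti-concentration after conditioning on a few coordinates. It would be interesting to know whether the exponent $2/3$ holds for all log-concave distributions.

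## A Analysis Of Algorithm 1

**Lemma A.1.** There is a polynomial $p$, depending only on $\eta,K,U$, that satisfies (3). In the Gaussian case, its degree can be taken to be $O(\xi^{-4})$.

*Proof.* We use the classical solution of Bernstein's approximation problem (see Lubinsky, 2007, Section 1). For a bounded continuous $\sigma:\mathbb R\to\mathbb R$ and any $a,\epsilon>0$, some polynomial $p$ satisfies $|p(u)-\sigma(u)|\le\epsilon e^{a|u|}$ for all real $u$.

Let $\sigma$ rise linearly from $0$ to $1$ on $[-\xi^2/(8U),0]$ and be constant on either side. The density of $\langle w,x\rangle$ is at most $2U$, so $\sigma(\langle w,x\rangle)$ is within $\xi/2$ of $\mathbb 1_{h(w)}$ in $L^2$. Take $a=1/(8eK)$ and $\epsilon=\xi/4$. The moment bounds give $\mathbb Ee^{2a|\langle w,x\rangle|}\le\sum_{k\ge0}2^{-k}=2$, and (3) follows.

In the Gaussian case, the density of $\langle w,x\rangle$ is at most four times that of $N(0,4)$. Truncate the Hermite expansion of the step function under $N(0,4)$. Its $k$th squared coefficient is $O(k^{-3/2})$, so degree $O(\xi^{-4})$ suffices. ∎

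*Proof of Lemma 3.2.* Give each vertex its own batch of $n$ examples, or $n$ copies of its vector. Average the product defining $\mathrm{stat}(\mathsf T)$ over all ways of choosing one item from each batch. This estimator is unbiased. It can be computed from the leaves upward: a vertex whose children send $\hat u_1,\dots,\hat u_k$ sends the batch average
$$\hat u=\frac1n\sum f(x,y)\prod_{j=1}^k\langle\hat u_j,x\rangle\,x,$$
and the root omits the final factor $x$.

Let $\Lambda=(2Kt)^2$. For $k\le t$ and fixed vectors $u_j$, Hölder's inequality gives
$$\mathbb E\prod_{j\le k}\langle u_j,x\rangle^2\le\Lambda^k\prod_{j\le k}\|u_j\|^2.$$
The same holds at a vertex of vector type. Condition on the children's messages. The mean of $\hat u$ then has squared norm at most $\Lambda^{k+1}\prod_j\|\hat u_j\|^2$, and each coordinate has variance at most $1/n$ times this bound. By induction, the message of a subtree with $m$ vertices satisfies
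$$\mathbb E\|\hat u\|^2\le\Lambda^{2m-1}(1+d/n)^m.$$

The estimator does not depend on the choice of root. Root the tree at vertex $i$ and condition on all other batches. The estimator is then an average of $n$ independent terms, and its expected conditional variance is at most $\Lambda^{2t-2}(1+d/n)^{t-1}/n$. The Efron–Stein inequality bounds the variance by the sum of these quantities over $i$. ∎

The same induction without the sampling terms shows that $|\mathrm{stat}(\mathsf T)|$ and $\|\mathrm{vec}(\mathsf T)\|$ are at most $\Lambda^t$.

*Proof of Lemma 3.3.* Let $w=v-\Delta$. If $\|\Delta\|\le\eta^3$, then (2) gives $\Pr[E]\le4\eta<\rho$. Hence $\|\Delta\|>\eta^3$.

On $E\setminus h(v)$, we have $0\le\langle w,x\rangle<-\langle\Delta,x\rangle$. Put $\epsilon=6\tau/\rho$. A point of $E\setminus h(v)$ with $|\langle\bar\Delta,x\rangle|\le\epsilon$ therefore satisfies
$$-\epsilon\le\langle\bar\Delta,x\rangle\le0\qquad\text{and}\qquad0\le\langle w,x\rangle\le2\epsilon.$$
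The first condition has probability at most $U\epsilon$. Since $V\subseteq\Delta^\perp$, we have $\|w_{\Delta^\perp}\|\ge\|w_V\|=\|v_V\|\ge\kappa$. The two conditions together thus define a parallelogram of area at most $2\epsilon^2/\kappa$ in $\mathrm{span}(\Delta,w)$. Their joint probability is at most
$$\min\{U\epsilon,\ 2U\epsilon^2/\kappa\}\le\rho/4,$$
by either hypothesis on $\rho$.

Also, $\Pr[E\cap h(v)]\le3\eta\le\rho/4$. So $|\langle\bar\Delta,x\rangle|>\epsilon$ on a part of $E$ of mass at least $\rho/2$, and
$$X:=\mathbb E[\mathbb 1_E|\langle\bar\Delta,x\rangle|]\ge3\tau.$$
Within $E$, the product $\langle\bar\Delta,x\rangle$ can be positive only on $h(v)$. By (1), $-\mathbb E[\mathbb 1_E\langle\bar\Delta,x\rangle]\ge X-2\tau\ge X/3$. ∎

*Proof of Proposition 3.4, except for the Gaussian size bound.* We first choose $V$. In case (i), or if $\langle v,\bar q\rangle\ge\kappa$, let $V=\mathrm{span}(q)$. Otherwise, let $V=\mathrm{span}(q,a)$, where $a$ is the warm start. In this case, $a'=a-\langle a,\bar q\rangle\bar q$ satisfies $\langle a',v\rangle\ge\kappa$, so $\|a'\|\ge\kappa\ge\eta$ and $\|v_V\|\ge\kappa$.

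In all cases, Lemma 3.3 applies to $V$, and $V$ has an orthonormal basis represented at size $1$. Hence $v_V$ is represented at size $1$, and projection onto $H=V^\perp$ preserves the size of a representation.

For $\Delta\in H$ with $\|\Delta\|\le2$, the vector $w=v-\Delta$ satisfies $\langle w,\bar q\rangle=\langle v,\bar q\rangle$. Thus $\eta^3/2\le\|w\|\le3$ and $\langle\bar w,\bar q\rangle\ge\eta^3/6$. In particular, normalizing $w$ keeps its coefficients bounded. Call such a $\Delta$ *bad* if $F(c,w)>\rho$. It suffices to find a $\Delta$ that is not bad and for which $w$ is represented.

Start from $\Delta=v_H$, so that $w=v_V$. While $\Delta$ is bad, set
$$g=\mathbb E[f_c\,p(\langle\bar w,x\rangle)\,x_H],\qquad\Delta\leftarrow\Delta-\frac{\langle\Delta,g\rangle}{\|g\|^2}\,g.$$
By (3) and Cauchy–Schwarz, $g$ is within $2K\xi$ of $\mathbb E[\mathbb 1_Ex_H]$. Hence $\|g\|\le2K$, and Lemma 3.3 gives $-\langle\bar\Delta,g\rangle\ge\tau/2$.

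Each step therefore multiplies $\|\Delta\|^2$ by at most $1-\tau^2/(16K^2)$. A bad $\Delta$ has norm above $\eta^3$, so the number of steps is bounded. If $w$ is represented at size $m$, then $g$ is represented at size $1+m\deg p$. The step changes $w$ by a multiple of $g$ with coefficient at most $2/\tau$ in magnitude. The final $w$ is thus represented at a bounded size. ∎

*Proof of Theorem 3.1.* The three quantities in step 2 are polynomials in $\alpha$, with bounded degree and a bounded number of variables. Their coefficients are fixed linear combinations of the statistics in step 1, which are bounded. There are therefore an accuracy $\xi'>0$ and a grid spacing, both independent of $d$, with two properties. First, $\xi'$-accurate statistics give $\xi$-accurate estimates for every $\alpha$. Second, rounding $\alpha$ to the grid changes each quantity by at most $\xi$.

Use batches of size $\lceil Md^{1-1/t}\rceil$ with $M\ge1$. The variance in Lemma 3.2 is then at most $t2^t(2Kt)^{4t}/M$. Choose $M$ bounded and sufficiently large, and take medians over $O_{\eta,s}(\log(2/\delta))$ repetitions. All statistics are then $\xi'$-accurate with probability $1-\delta$.

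On this event, an accepted $w_\alpha$ has norm in $[\frac12,2]$ and satisfies $\langle w_\alpha,q\rangle\ge0$. By (3), $F(c,w_\alpha)\le\rho+5\xi\le2\rho$, which proves part 1. For part 2, round the vector of Proposition 3.4 to the grid. It has $|\hat N-1|\le2\xi$, $\hat Q\ge\eta^3/6-2\xi\ge\xi$, and $\hat F\le\rho+3\xi$. ∎

## B Quasi-Polynomial Trees Under Gaussian Attributes

We finish the proof of Proposition 3.4 by preconditioning the descent, so that it takes only $O(\ell^6)$ steps. Keep $H$ and the notion of a bad $\Delta$. For a bad $\Delta$, with the event $E$ of Lemma 3.3, define
$$\sigma(\Delta)=\mathbb E\big[|\langle\Delta,x\rangle|\bigm|E\big],\qquad g(\Delta)=\mathbb E[x_H\mid E],\qquad\Sigma(\Delta)=\mathbb E[x_Hx_H^\top\mid E].$$
All operators in this appendix act on $H$. Since $\Pr[E]\ge\eta$, the following hold.

**(a)** $-\langle\Delta,g\rangle\ge\sigma/3$ and $\sigma\ge\eta^4$. This is Lemma 3.3.

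**(b)** $\|\Sigma\|=O(\ell)$, both $\|g\|$ and $\sigma$ are $O(\sqrt\ell)$, and $\|\Sigma\Delta\|=O(\sqrt\ell\,\sigma)$. The first three bounds follow from Hölder's inequality. For the last, take a unit $u\in H$ and split $\mathbb E[\langle u,x\rangle\langle\Delta,x\rangle\mid E]$ at $|\langle u,x\rangle|=10\sqrt\ell$. The inner part is at most $10\sqrt\ell\,\sigma$. The outer part is $O(\eta^{24})$ by Cauchy–Schwarz.

**(c)** The product of any $k$ eigenvalues of $\Sigma$ is at least $\eta^2e^{-k}$. To see this, project the conditional law onto the $k$ eigenvectors. Its density is at most $(2\pi)^{-k/2}/\eta$, so its entropy is at least $\frac k2\ln(2\pi)+\ln\eta$. Its entropy is also at most that of the centered Gaussian with the same second moments.

Define $\tilde g$ and $\tilde\Sigma$ by replacing $\mathbb 1_E$ with $f_c\,p(\langle\bar w,x\rangle)$ in the numerators of these conditional expectations. By (3), they are within $\eta^8$ of $g$ and $\Sigma$.

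**One phase.** Start from a bad $\Delta_0$ with $\|\Delta_0\|\le3/2$. Let $\sigma,\Sigma,\tilde\Sigma$ refer to $\Delta_0$, and put $\mu=\ell^2\sigma$. The operator $M=\tilde\Sigma+(\mu+\sigma/2)I$ has spectrum in $[\eta^4,\ell^3]$. Its truncated Neumann series
$$B=\ell^{-3}\sum_{0\le i<\eta^{-5}}(I-\ell^{-3}M)^i$$
approximates $M^{-1}$ with relative error at most $e^{-1/(\eta\ell^3)}$. Therefore,
$$\Sigma+\mu I\preceq B^{-1}\preceq\Sigma+(\mu+\sigma)I.$$

Let $r_0=B^{-1}\Delta_0$. By (b), $\|r_0\|\le\mu\|\Delta_0\|+O(\sqrt\ell\,\sigma)$. Given a bad $\Delta_j$, let $u_j=B\tilde g(\Delta_j)$. Let $r_{j+1}$ be the component of $r_0$ orthogonal to $u_0,\dots,u_j$, and set $\Delta_{j+1}=Br_{j+1}$. Since $\|B\|\le1/\mu$, every iterate satisfies
$$\|\Delta_j\|\le\|\Delta_0\|+O(\ell^{-3/2}).\tag{4}$$
End the phase as soon as $\Delta_j$ is not bad, or $\sigma(\Delta_j)\le\sigma/2$.

Suppose that the phase takes $k\ge\ell$ steps. For $j<k$, property (a) gives
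$$|\langle r_j,u_j\rangle|=|\langle\Delta_j,\tilde g(\Delta_j)\rangle|\ge\sigma/7.$$
Let $\nu_j$ be the distance from $u_j$ to the span of its predecessors. Then $\|r_j\|^2-\|r_{j+1}\|^2\ge\sigma^2/(49\nu_j^2)$, and summing gives
$$\sum_{j<k}\nu_j^{-2}=O(\ell^4).\tag{5}$$
On the other hand, $\prod_j\nu_j$ is the volume spanned by $u_0,\dots,u_{k-1}$. It is at most $\prod_j\|\tilde g(\Delta_j)\|$ times the product of the $k$ largest eigenvalues of $B$. By (b), (c), and $B^{-1}\succeq\Sigma$, this is at most $O(\sqrt\ell)^k\,e^k\eta^{-2}$.

Since $k\ge\ell$, the geometric mean of the $\nu_j$ is $O(\sqrt\ell)$. By the AM–GM inequality, the left side of (5) is $\Omega(k/\ell)$. Thus $k=O(\ell^5)$.

**All phases.** Begin at $\Delta=v_H$ and run phases until $\Delta$ is not bad. Every phase except the last halves $\sigma$, which always lies between $\eta^4$ and $O(\sqrt\ell)$. So there are $O(\ell)$ phases. By (4) and induction, all iterates have norm at most $1+O(\ell^{-1/2})\le3/2$, as required.

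Within a phase, $\Delta_0-\Delta_j=B(r_0-r_j)$ is a combination of the vectors $B^2\tilde g(\Delta_i)$ with $i<j$. Its coefficients are bounded, because the $u_i$ have bounded norms and (5), which holds for a phase of any length, bounds their Gram determinant from below.

The operator $B^2$ is a polynomial of degree $\eta^{-O(1)}$ in $\tilde\Sigma$, and $\deg p=\eta^{-O(1)}$. If all earlier iterates are represented at size $m$, then $\tilde g(\Delta_i)$ is represented at size $1+m\deg p$, and each application of $\tilde\Sigma$ adds at most $1+m\deg p$ vertices. Hence each of the $O(\ell^6)$ steps multiplies the size by $\eta^{-O(1)}$. This gives $t_0\le\exp(O(\ell^7))$, and the same bound for $t$. ∎

## C Analysis Of Algorithm 2

*Proof of Lemma 4.2.* Let $W=\{c(x)\ne\hat c(x)\}$, and suppose that $\omega=\Pr[W]>\eta^{2/3}$. Let $S$ be the span of the coordinate vectors used by the two classifiers. If $\|v_S\|\ge1/2$, then $v_S/\|v_S\|$ is a warm start.

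Otherwise, given $x_S$, the variable $\langle v,x\rangle$ is normal with variance at least $3/4$, and so has density below $1/2$. Since $W$ is determined by $x_S$,
$$\Pr\big[W,\ -\tfrac12\le\langle v,x\rangle<0\big]\le\omega/4.$$
Let $W_1=\{c(x)\ne y=\hat c(x)\}$. Exactly one of the two classifiers errs at each point of $W$, so the hypothesis on $\hat c$ gives $\Pr[W_1]\ge(\omega-\eta)/2$. Also, $\Pr[W_1\cap h(v)]\le3\eta$. Hence
$$\Pr\big[W_1,\ \langle v,x\rangle<-\tfrac12\big]\ge\omega/4-4\eta\ge\omega/5.$$

The vector $u=\mathbb E[\mathbb 1_{W_1}x]$ is a one-vertex tree vector over $\mathcal P_c$. By (1),
$$-\langle u,v\rangle\ge\omega/10-\tau\ge\omega/20.$$
In particular, $\|u\|\ge\eta$. Hölder's inequality gives $\|u\|\le\sqrt\ell\,\omega^{1-1/\ell}\le3\omega\sqrt\ell$. Thus $a=-\bar u$ satisfies $\langle a,v\rangle\ge1/(60\sqrt\ell)$. ∎

*Proof of Theorem 4.1.* Symmetric differences of members of $\mathcal C$ have VC dimension $O(s\log d)$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $1-\delta/3$, the sample in step 1 meets every such difference of mass above $\eta$. Each member of $\mathcal C$ is then within disagreement $\eta$ of a member of $\mathcal L$.

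If that sample has $N$ points, then $\mathcal L$ can be listed in time $(dN)^{O(s)}$, by enumerating a hyperplane arrangement in dimension $s+1$ for each support. So $\log(|\mathcal L|/\delta)=O_{\eta,s}(\log(d/\delta))$, and the resource bounds follow from Theorem 3.1.

By Hoeffding's inequality, with probability $1-\delta/3$, the error of $\hat c$ is within $\eta$ of the best in $\mathcal L$. With probability $1-\delta/3$, Theorem 3.1 holds for all the calls. Assume that all three events occur. Then every accepted classifier has value at most $2\rho/R$, whether or not the promise holds.

Under the promise, some $c^*\in\mathcal L$ and some unit $v_0$ satisfy $F(c^*,v_0)\le2\eta$ and $\langle v_0,q\rangle\ge0$. By (2), the normalization $v$ of $v_0+\eta^3\bar q$ is a witness for $c^*$. In certification mode, $c^*$ is accepted by case (i) of Theorem 3.1. This proves part 1.

In Gaussian selection mode, $\rho=\Theta(\eta^{2/3}\sqrt\ell)$, so we are done if any classifier is accepted. If none is, then case (ii) shows that $v$ has no $\kappa$-warm start over $\mathcal P_{c^*}$. By Lemma 4.2, $\Pr[c^*(x)\ne\hat c(x)]\le\eta^{2/3}$. Therefore,
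$$\mathrm{val}(\hat c)\le2F(\hat c,v)\le6\eta+2\eta^{2/3}.\qquad∎$$

## D Proofs Of The Lower Bounds

### D.1 Hidden Directions

Let $b$ be uniform on $\{0\}^2\times\{\pm(d-2)^{-1/2}\}^{d-2}$, and write $z=\langle b,x\rangle$. Every query below lies in $\mathrm{span}(e_1,e_2)$. A *fiber* is a line parallel to $b$. Note that $h(w)$ meets a fiber in a ray, the whole fiber, or the empty set.

**Classifiers may be assumed constant on fibers.** If $\theta\ne0$ is $s$-sparse, then $|\langle\bar\theta,b\rangle|\le\sqrt{s/(d-2)}$. Hence the linear classifier $x\mapsto c(x-zb)$ differs from $c$ on Gaussian mass $o(1)$, uniformly over $\mathcal C$, as $d\to\infty$. It agrees with $c$ at $q$. All our marginals have density $O_\eta(1)$ relative to the Gaussian. So this replacement changes each $F(c,w)$ by $o(1)$, and we make it without further comment.

**Lemma D.1.** Under $P_b$, let $u=(x_1,x_2,y)$ have a law that does not depend on $b$. Given $u$, let $z$ have density $r_u\phi$ and mean zero. Let the component of $x$ orthogonal to $e_1,e_2,b$ be an independent standard Gaussian. Let $P_\varnothing$ have the same law of $u$, with $x_3,\dots,x_d$ independent standard normals.

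If $\mathbb E_u\int(r_u-1)^2\phi\le\chi$ and $n\le(d-2)/(40\chi)$, then the total variation distance between $\mathbb E_bP_b^{\otimes n}$ and $P_\varnothing^{\otimes n}$ is at most $1/10$. If the $x$-marginal of $P_b$ is standard Gaussian, one may take $\chi=1$.

*Proof.* Expand $r_u$ in orthonormal Hermite polynomials, with coefficients $\hat r_{u,k}$. The coefficient of degree one vanishes. For $\gamma=\langle b,b'\rangle$, the likelihood ratios of $P_b$ and $P_{b'}$ therefore have inner product
$$1+\sum_{k\ge2}\gamma^k\,\mathbb E_u\hat r_{u,k}^2\le e^{\chi\gamma^2}.$$
For independent $b$ and $b'$, the overlap $\gamma$ is subgaussian with variance proxy $1/(d-2)$. So the $\chi^2$-divergence of the $n$-sample laws is at most
$$\big(1-2n\chi/(d-2)\big)^{-1/2}-1<0.03,$$
which gives the claim. For a Gaussian marginal, $r_u(z)=\Pr[y\mid x_1,x_2,z]/\Pr[y\mid x_1,x_2]$. Each of the two labels then contributes at most $1$ to $\mathbb E_u\int r_u^2\phi$. ∎

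Two such families with the same law of $u$ are within distance $1/5$ of each other. Distinguishing them with probability $2/3$ would require distance $1/3$.

**Lemma D.2.** Suppose that $n$ examples have Gaussian attributes independent of $b$, and labels that depend on $b$ arbitrarily. Any unit vector $u$ computed from them, possibly at random, satisfies
$$\Pr[|\langle u,b\rangle|\ge a]\le2^{n+1}e^{-(d-2)a^2/2}.$$

*Proof.* The joint law of $b$ and the data is at most $2^n$ times the law in which the labels are independent fair coins. Under the latter, $u$ is independent of $b$, and Hoeffding's inequality applies. ∎

*Proof of Claim 2.2.* Let $y=\mathbb 1\{z\ge0\}$ and $q=e_1$. The constant classifier $1$ is perfect on $h(b)$. Take a plane containing the normal vectors of the output $c$ and $h(w)$, and apply Lemma D.2 with $a=0.07$ to an orthonormal basis of it. With probability $1-o(1)$, the projection of $b$ onto this plane has norm below $0.1$.

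In that case, $y$ differs on mass at most $\arcsin(0.1)/\pi<0.032$ from a fair coin independent of the projection of $x$ onto the plane. Hence $\mathrm{err}(c,w)\ge2(\frac14-0.032)>0.4$. ∎

### D.2 Theorem 4.3, Part 1: A Thin Slab

Let $q=e_1$ and $\lambda=\eta^{1/2}\ell^{1/4}$. Define $\beta>0$ by $\phi(\beta)=\phi(0)-\phi(\lambda)\le\lambda^2/5$. For small $\eta$, we have $\beta\ge\sqrt\ell$. Let $x$ be Gaussian, and let $y=1$ exactly when $z\in[-\lambda,0)\cup[\beta,\infty)$.

The choice of $\beta$ gives $\mathbb E[z\mid x_1,x_2,y]=0$. The promise holds, since the constant classifier $0$ has
$$\mathrm{err}(0,b)=2\bar\Phi(\beta)\le2\phi(\beta)/\beta\le\eta.$$
Under $P_\varnothing$, the label is independent of $x$, with mean in $[\lambda/3,1/2]$. So every classifier has value at least $\lambda/3$. A certifier with error $\lambda/4$ must output $\bot$ on $P_\varnothing$, and must not do so on $P_b$. Lemma D.1 rules this out with $d/50$ examples. ∎

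### D.3 Theorem 4.3, Part 2: A Small Rectangle

**Construction.** Let $\lambda=\eta^{1/3}$, $T=\sqrt\ell/10$, and $q=50Te_2$. For $i\in\{0,1\}$, define the $2$-sparse classifier
$$c^{(i)}(x)=\mathbb 1\{x_1-x_2/20\le-(3-i)T\}.$$
Then $c^{(i)}(q)=i$. Let $W$ be the strip on which the two classifiers disagree. A point of $W$ with $x_1>-T$ has $x_2>2\sqrt\ell$, so
$$\Pr[W,\ x_1>-T]\le\eta^2.\tag{6}$$
Define $\beta>0$ by $\phi(\beta)=\phi(\lambda)-\phi(2\lambda)\le\lambda^2$, so that $\beta\ge\sqrt\ell$. Define $z_0<1$ by $\Pr[|z|\le z_0]=1/2$. Let
$$Q=\{0\le x_1\le\lambda T,\ -2\lambda\le z<-\lambda\},\qquad Q'=\{0\le x_1\le\lambda T,\ z\ge\beta\}.$$
Then $\Pr[Q]=\Theta(\lambda^2T)=\Theta(\eta^{2/3}\sqrt\ell)$, while $\Pr[Q']\le\lambda T\phi(\beta)/\beta\le\eta/10$.

In instance $i$, the attributes are Gaussian. The label is $c^{(i)}(x)$, except that it is flipped on $W\cap\{|z|\le z_0\}$ and on $(Q\cup Q')\setminus W$.

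**The instances are indistinguishable.** Outside $W$, they have the same labels. On $W$, the label is a fair coin given $(x_1,x_2)$ in both. On every fiber, the flipped set has Gaussian first moment zero. So Lemma D.1 applies to both instances, with $\chi=1$ and the same $P_\varnothing$.

**The promise holds.** Let $v=b+e_1/T$, so that $q\in h(v)=\{z\ge-x_1/T\}$. This halfspace misses $Q$. Where $x_1\le-T$, it also misses $\{|z|\le z_0\}$. By (6),
$$\mathrm{err}(c^{(i)},v)\le2(\eta/10+\eta^2)\le\eta.$$

**Every good classifier predicts $i$.** Work in instance $i$. Let $c$ be a linear classifier that is constant on fibers, and suppose that $F(c,w)\le\Pr[Q]/20$ for some $w$. We show that $c(q)=i$. Write
$$\langle w,x\rangle=w_1x_1+w_bz+\sigma g,$$
where $\sigma\ge0$ and $g$ is a standard normal coordinate independent of $(x_1,z)$.

*Step 1: $w_1\ge0$.* The set $W'=\{-2.6T\le x_1\le-2.4T,\ |x_2|\le T\}$ lies in $W$ and has mass at least $e^{-4T^2}=\eta^{0.04}$. By symmetry, at least half of its fibers have $g\ge0$. If $w_1<0$, then on these fibers $h(w)$ contains $\{z\ge0\}$ or $\{z\le0\}$. Each label has mass $1/4$ on either ray. Thus $F(c,w)\ge\Pr[W']/8$, a contradiction.

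*Step 2: $\Pr[h(w)\mid Q]\le1/10$.* Consider a fiber outside $W$ on which $h(w)$ meets $Q$. If $c=c^{(i)}$ on this fiber, then $c$ errs throughout its part of $Q$. Otherwise, $c$ errs for $z\in[0,1]$ and for $z\in[-2,-1]$. The halfspace $h(w)$ contains one of these two intervals, and each is heavier than $[-2\lambda,-\lambda]$. By (6), $F(c,w)\ge\Pr[Q\cap h(w)]-\eta^2$, and the claim follows.

*Step 3: the shape of $w$.* If $\sigma\ge2\lambda\max(w_b,0)$, then $h(w)$ contains $Q\cap\{g\ge1\}$. This contradicts Step 2, because $\bar\Phi(1)>0.15$. So $w_b>0$, and after rescaling, $w_b=1$ and $\sigma<2\lambda$.

If $w_1\ge4/T$, then $h(w)$ contains $Q\cap\{x_1\ge\lambda T/2,\ g\ge0\}$, which is more than a fifth of $Q$. Hence $0\le w_1<4/T$.

*Step 4: $c$ is close to $c^{(i)}$.* By Step 3, $h(w)$ contains every point with $x_1\ge-4T$, $z\in[17,18]$, and $\sigma g\ge-1$. The last condition fails with probability at most $\bar\Phi(1/(2\lambda))\le\eta$. No label with $z\in[17,18]$ is flipped. Since both classifiers are constant on fibers,
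$$\Pr[c(x)\ne c^{(i)}(x),\ x_1\ge-4T]=O(F(c,w)+\eta)=O(\eta^{2/3}\sqrt\ell).\tag{7}$$

*Step 5: extrapolation to the query.* The point $o=-(3-i)Te_1$ lies on the boundary of $c^{(i)}$. Let $p_\pm=o\pm(q-o)/100$. These two points have norm at most $3.1T$. They lie on opposite sides of the boundary, at distance $\Omega(T)>1$ from it, with $p_+$ on the side of $q$.

Suppose that $c(p)\ne c^{(i)}(p)$ for one of them, $p$. Consider the cylinder in which $(x_1,x_2)$ is within distance $1$ of $p$. The classifier $c^{(i)}$ is constant on it. Because $c$ is linear, at least one of $x$ and $2p-x$ receives the label $c(p)$. This reflection preserves Lebesgue measure on the disc and Gaussian measure on the other coordinates. Hence $c\ne c^{(i)}$ on a part of the cylinder of mass at least
$$\tfrac14e^{-(3.1T+1)^2/2}\ge e^{-8T^2}=\eta^{0.08},$$
contradicting (7).

So $c(p_-)=1-i$ and $c(p_+)=i$. The points $p_-,p_+,q$ lie on a line in this order, and a linear classifier changes its value at most once along a line. Therefore $c(q)=i$.

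For large $d$, a predictor with error $\Pr[Q]/20$ thus identifies the instance. By Lemma D.1, this is impossible with $d/50$ examples. ∎

### D.4 Theorem 4.3, Part 3: A Thin Sub-Population

**Construction.** Let $m=\frac12\sqrt{\eta\ell}$ and $M=\ln(1/m)\ge\ell/3$. With $\epsilon=m/(2M+1+m)$, the law
$$\nu=(1-\epsilon)\,\mathrm{Unif}[-m,0]+\epsilon\,\mathrm{Unif}[M,M+1]$$
has mean zero. Draw $x_1$ uniformly from $[-2,2]$, $[3,4]$, or $[-4,-3]$, with probabilities $1-4m$, $2m$, and $2m$. On $W=\{3\le x_1\le4\}$, the label is a fair coin. Elsewhere it is $0$.

In instance $i$, draw $z$ from $\nu$ when $x\in W$ and $y\ne i$, and from $N(0,1)$ otherwise. All remaining directions are independent standard normals. The query is $q=3.5e_1$. Lemma D.1 applies to both instances, with the same $P_\varnothing$ and $\chi=O_\eta(1)$.

**The marginal is well-behaved.** It is centered. The part with $z\sim\mathrm{Unif}[-m,0]$ has mass at most $m$, so its density in $(x_1,z)$ is at most $1$ and is supported in $[3,4]\times[-1,0]$. The part with $z\sim\mathrm{Unif}[M,M+1]$ has mass $m\epsilon\le e^{-2M}$. The whole marginal is therefore at most
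$$C\big(N(0,I)+e^{-2M}N(Mb,I)\big)$$
for an absolute $C$. At radius $r$, each projection of dimension at most two has density at most
$$C\big(e^{-r^2/2}+e^{-2M-\max(r-M,0)^2/2}\big)=O(e^{-r}).$$
This gives properties 1 and 2 with absolute constants.

On the component $|x_1|\le2$, each one-dimensional projection is a projection of $\mathrm{Unif}[-2,2]\times N(0,1)$. That law has density bounded below on the disc of radius $2$. This gives property 3, which implies property 4.

**The promise holds.** Use the constant classifier $0$ in instance $0$, and $\mathbb 1\{x_1\ge3\}$ in instance $1$. On $h(b)$, which contains $q$, the conditional error is at most
$$\frac{2m\epsilon}{1-m}\le\frac{m^2}{M(1-m)}\le\eta.$$

**Every good classifier predicts $i$.** Let $c$ be linear and constant on fibers, with $c(q)\ne i$. The distribution of fibers in $W$ is symmetric about $q$, so $c\ne i$ on at least half of them. Decompose $\langle w,x\rangle$ as in D.3. The condition $q\in h(w)$ says that $w_1\ge0$.

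If $\sigma\le|w_b|$, then at least a third of the fibers in $W$ have both $g\ge-1$ and $c\ne i$. On these fibers, $h(w)$ contains $\{z\ge1\}$ or $\{z\le-1\}$. The examples with label $i$ then give $F(c,w)\ge m\bar\Phi(1)/3$.

If $\sigma>|w_b|$, then $h(w)$ contains $\{|z|\le1\}$ on all fibers in $W$ with $g\ge1$. This interval has mass at least $1/2$ under both $\nu$ and $N(0,1)$. One of the two labels is misclassified on each fiber, so $F(c,w)\ge m\bar\Phi(1)/2$.

In both cases, $\mathrm{err}(c,w)\ge m/20$. For large $d$, a predictor with error $m/30$ therefore identifies the instance, which takes $\Omega_\eta(d)$ examples. ∎

### D.5 Proof Of Theorem 4.4

**Lemma D.3.** Let $f_0,f_1:\mathbb R^2\to[0,1]$. Suppose that $(f_1-f_0)(x_1,\cdot)$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$, for every $x_1$. In instance $i$, let $x$ be Gaussian and $\Pr[y=1\mid x]=f_i(x_1,z)$. Distinguishing the instances with probability $2/3$ requires $\Omega_k(d^{1-4/(k+5)})$ examples.

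*Proof.* Switch the $n$ examples from instance $0$ to instance $1$ one at a time, keeping the same $b$. At one switch, let $Z$ denote the other examples, and let $b,b'$ be independent draws from the law of $b$ given $Z$. Put $f=f_1-f_0$. The switch changes the law of the sample by total variation distance
$$\mathbb E\,\big|\mathbb E[f(x_1,\langle b,x\rangle)\mid Z,x]\big|\ \le\ \big(\mathbb E[f(x_1,\langle b,x\rangle)f(x_1,\langle b',x\rangle)]\big)^{1/2}\ \le\ \big(\mathbb E|\langle b,b'\rangle|^{k+1}\big)^{1/2}.$$
The last step uses $|f|\le1$ and the fact that the Hermite expansion of $f(x_1,\cdot)$ starts at degree $k+1$.

The vector $b'$ is a randomized function of $Z$. Integrating the tail bound of Lemma D.2 gives $\mathbb E|\langle b,b'\rangle|^{k+1}=O_k((n/d)^{(k+1)/2})$. The total distance is thus $O_k(n(n/d)^{(k+1)/4})$, and it must be at least $1/3$. ∎

In both constructions below, $q=e_1$.

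**Certification.** Let $P$ be a polynomial of degree at most $k$. Markov's inequality for polynomials gives $\max_{[-1,0]}|P|=O(k^2)\int_{-1}^0|P|$. The extremal growth of Chebyshev polynomials gives $\max_{[0,k^{-2}]}|P|\le e^2\max_{[-1,0]}|P|$. Hence, for some $\epsilon=\Omega(k^{-2})$,
$$\tfrac12\Big|\int_0^\epsilon P\phi\Big|\le\tfrac14\int_{-1}^0|P|\phi.$$
By the Hahn–Banach theorem, there is a function $\psi$ supported on $[-1,0]$, with $|\psi|\le1/4$, such that $\int\psi P\phi=\frac12\int_0^\epsilon P\phi$ for all these $P$. Let
$$f_0=\tfrac12\mathbb 1\{z<0\},\qquad f_1=\tfrac12\mathbb 1\{z<\epsilon\}-\psi(z).$$
In instance $0$, we have $\mathrm{err}(0,b)=0$. In instance $1$, every classifier errs with probability at least $1/4$ wherever $z<\epsilon$. Every $h(w)$ meets that set in mass at least $\frac12-\bar\Phi(\epsilon)$, so all values are $\Omega(k^{-2})$. A certifier with a smaller error distinguishes the instances, and Lemma D.3 applies.

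**Selection.** For $u\ge T$, let $\psi_u$ be the function that vanishes outside $[-1,1]$, is a polynomial of degree at most $k$ on $[-1,1]$, and satisfies $\int\psi_uP\phi=\int_u^\infty P\phi$ whenever $\deg P\le k$. These conditions form a fixed invertible linear system whose right side tends to zero as $u\to\infty$. Choose $T=T(k)>1$ so that $|\psi_u|\le1/2$ for all $u\ge T$.

Let $v=e_1+b$, and define
$$f_i(x_1,z)=\begin{cases}\frac12\mathbb 1\{z<-x_1\},&x_1>-T,\\[2pt]\frac12+(i-\frac12)\big(\mathbb 1\{z\ge-x_1\}-\psi_{-x_1}(z)\big),&x_1\le-T.\end{cases}$$
These functions satisfy the hypothesis of Lemma D.3. In instance $i$, the classifier $i\cdot\mathbb 1\{x_1\le-T\}$ is perfect on $h(v)$. Outside $h(v)$, we have $f_i\in[\frac14,\frac34]$.

Suppose that $\mathrm{err}(c,w)\le r$. Then $\Pr[h(w)\setminus h(v)]\le2r$. Both halfspaces have mass $1/2$, so also $\Pr[h(v)\setminus h(w)]\le2r$, and hence $F(c,v)\le3r$. On the slab $J=\{-T-1\le x_1\le-T\}$, every point with $z\ge T+1$ lies in $h(v)$ and has label $i$. Therefore,
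$$\Pr[J,\ c(x)\ne i]\le3r/\bar\Phi(T+1)+o(1).$$
For a small enough $r$ depending only on $k$, the majority value of $c$ on $J$ is $i$. A selector with error $r_k=r/2$ thus identifies the instance, and Lemma D.3 completes the proof. ∎
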